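# Irredundant polytopes with $d+2$ vertices can be very bad for simplex methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many vertices a $d$-dimensional polytope needs in order to be bad for the simplex method when each of its inequalities defines a facet. The answer is $d+2$, one more than a simplex. Over such polytopes, which have $O(d^2)$ facets, and for the worst numbering of the variables, Dantzig's pivoting rule with the lexicographic ratio test takes $2^{\Theta(d)}$ iterations. The lower bound holds with $\{0,\pm1\}$-valued data. If all ties are broken by minimum index, the longest terminating runs have $d^{\,d-o(d)}$ iterations, and deciding whether the method terminates is PSPACE-complete. These two results hold with integer data of absolute value $O(d)$.

**Keywords:** Linear optimization, simplex methods, degeneracy, irredundant descriptions, cycling

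## 1 Introduction

A degenerate vertex can have many bases, so a simplex method may need far more iterations than there are vertices. Starting from the Klee–Minty cube [11], Mizuno, Sukegawa, and Deza [13] obtained instances $(LO_1)$ and $(LO_2)$ with $\{0,1,2\}$-valued data on which Dantzig's rule is exponential, although the feasible regions are a simplex and a point. Both rely on redundant inequalities. Once these are deleted, $(LO_1)$ is a nondegenerate simplex, which any rule solves in at most $d$ iterations.

In this note, we ask how few vertices a bad instance can have if it has no redundant inequality. One additional vertex is enough. We give two families, $(LO_3)$ and $(LO_4)$, of irredundant instances with $d+2$ vertices. The first is a $0/1$ polytope on which Dantzig's and Bland's rules make $2^{\Omega(d)}$ degenerate iterations, with either the minimum index or the lexicographic ratio test. On the second, Dantzig's rule with minimum index ties carries out an arbitrary space-bounded computation at a single vertex. This gives runs and cycles of length $d^{\,d-o(d)}$, and the PSPACE-completeness of termination. We also prove upper bounds showing that both growth rates are the right ones for $d+2$ vertices. All bounds are in terms of the dimension: we do not know whether $O(d)$ facets suffice for $2^{\Omega(d)}$ iterations with $d+2$ vertices.

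Our instances are truncated dual transportation cones; see Balinski [3] for the diameter of dual transportation polyhedra. Cunningham [5] gave examples of cycling and exponential stalling for the network simplex method, and also treated the dual method. The two-node layers of $(LO_3)$ are inspired by the networks of Zadeh [15] and of Disser and Skutella [7]. Avis, Kaluzny, and Titley-Péloquin [2] constructed long cycles geometrically. Adler, Papadimitriou, and Rubinstein [1] and Fearnley and Savani [8] proved PSPACE-completeness of questions about the path followed or the solution returned. To our knowledge, none of these works bounds the number of vertices of an irredundant instance, and the complexity of deciding cycling was not known.

In the other direction, Kitahara and Mizuno [10] bound the number of distinct vertices visited. Kukharenko and Sanità [12] show that a nonoptimal vertex can always be left in linearly many suitably chosen pivots, and Sanità [14] shows that $O(d^3)$ suitably chosen pivots solve any instance over a $0/1$ polytope. The long runs on $(LO_3)$ are therefore due to the classical rules.

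## 2 Two irredundant instances with $d+2$ vertices

An instance is *irredundant* if its feasible region is full dimensional and its inequalities, including nonnegativity conditions, define distinct facets. An instance comes with a numbering of all variables of its standard form, in which slack variables need not come last.

Under Dantzig's rule, a variable of largest positive reduced cost enters, ties being broken by minimum index. Under Bland's rule [4], the improving variable of minimum index enters. The leaving variable is chosen either by minimum index or *lexicographically*. In the second case, the constants of the initial dictionary are perturbed by positive infinitesimals, each negligible compared with those of the basic variables of larger index.

A *network* is a connected digraph with numbered arcs, integer node weights $w$ summing to $0$, and a spanning tree $T_0$. Suppose first that its arcs are all the pairs from a set $V^+$ to a disjoint set $V^-$, each with at least two nodes. Let $d=|V^+|+|V^-|-1$, and let $F$ be a set of arcs meeting every node. For node potentials $\pi$, taken modulo constants, write $x_e=\pi_u-\pi_v$ for each arc $e=(u,v)$, and consider:

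$$
\begin{array}{ll}
\text{maximize} & -\sum_v w(v)\,\pi_v\\
\text{subject to} & x_e\ge 0 \quad\text{for every arc } e\\
& \sum_{e\in F}x_e\le 1
\end{array}\tag{LO}
$$

The $d$ variables $x_e$ with $e\in T_0$ serve as coordinates. The other $x_e$ are $\{0,\pm1\}$-combinations of them and serve as slack variables. The method starts from the slack basis, at the origin. We allow extra nonnegative variables of cost $0$ that occur only in the last inequality. Each adds one dimension and one vertex and never enters at the origin, so the dimension can be raised at will.

Any other network is first *completed*. A set of nodes, including all those with both incoming and outgoing arcs, is split. A split node $v$ becomes $v'$, which keeps the outgoing arcs, and $v''$, which keeps the incoming ones, with $w(v')+w(v'')=w(v)$. The *link* $(v',v'')$ is added to the network and to $T_0$. Every node is now a source or a sink, and we add the missing arcs from sources to sinks. The original arcs are numbered first, then the links, then the missing arcs.

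**The first instance.** For $m\ge1$, take nodes $a_i,b_i$ for $0\le i\le m$, an arc $e_0=(b_0,a_0)$, and on each *level* $i=1,\dots,m$ the arcs

$$(a_i,a_{i-1}),\quad (a_i,b_{i-1}),\quad (b_{i-1},b_i),\quad (a_{i-1},b_i).$$

Number level $m$ first, then level $m-1$, and so on, with $e_0$ last. The tree $T_0$ consists of $e_0$ and the first and third arcs of each level. Split all nodes, give $a_0''$ weight $1$, $b_0'$ weight $-1$, and all other nodes weight $0$. Let $F$ be the set of links. This instance is $(LO_3)$. Its objective is $x_{e_0}$ and its dimension is $4m+3$.

**The second instance.** A *board* has *pegs*, some of which are *lit*, and *discs*. Each disc has a list of distinct pegs and sits on one of them. Each peg $p$ has a set $D_p$ of discs.

In a *round*, a peg $p$ is *closed* if some disc of $D_p$ sits on a lit peg, and *open* otherwise. Then each disc on a closed peg moves to the first open peg of its list, or stays if there is none. The board *halts* in the first round in which a designated unlit peg $p_*$, on no list, is closed.

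For a lit peg $z$, let $\nu(z)$ be the number of pegs $p$ such that $z$ is on the list of a disc of $D_p$. Set $\nu(z)=0$ for unlit pegs. The *size* of the board is $N=\sum_z(1+\nu(z))$. Put

$$W=2+\sum_z\bigl(8+7\nu(z)\bigr),\qquad K=4W+5 .$$

The network of a board has a root $r$, three *clock cells* $A,B,C$, and a *cell* $H_p$ for each peg $p$. Each cell $S$, clock cells included, has the arcs $(S,r)$ and $(r,S)$. The other nodes are the *pieces* below. Discs and brakes have an arc from each possible parent. All other pieces have an arc to each possible parent.

| piece | weight | possible parents | initial parent |
|---|---|---|---|
| $K$ chips | $-1$ | $A,B$ | $B$ |
| $K$ chips | $-1$ | $B,C$ | $B$ |
| $K$ chips | $-1$ | $C,A$ | $A$ |
| one chip for each $p$ | $-1$ | $r,H_p$ | $H_p$ |
| ballast of $S\in\{A,C\}$ | $W+4$ | $r,S$ | $r$ |
| ballast of $B$ | $4$ | $r,B$ | $B$ |
| seven probes for each $p$ | $-1$ | $H_p$, $C$, the discs of $D_p$ | $H_p$ |
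| peg $p$ | $1+7\nu(p)$ | its base, $g_p$ | its base |
| disc | $0$ | its list | its initial peg |
| two brakes | $1$ | $p_*,B$ | $p_*$ |
| gate $g_p$ | $0$ | $H_p,C$ | $H_p$ |

The *base* of a peg is $A$ if the peg is lit, and $r$ otherwise. Note that $W$ is the total absolute weight of the probes, pegs, and brakes.

A *configuration* is a spanning tree that joins each piece to one possible parent and each cell to $r$. A cell $S$ is *positive* if the tree contains $(S,r)$, and *negative* otherwise. The *load* of a node is the weight of its subtree.

The tree $T_0$ is given by the last column, with $A$ and $C$ positive and all other cells negative. Each $H_p$ has weight $4$. The weights of $A,B,C$ are chosen to make their initial loads $-2$, $2-K$, $K-2$, and the weight of $r$ makes the total $0$.

The arcs are numbered in the following order, those of one piece following the order of its possible parents:

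1. arcs of chips;
2. arcs of ballasts;
3. $(A,r)$, $(B,r)$, $(r,B)$, and all $(r,H_p)$;
4. arcs of probes;
5. arcs from pegs to their possible parents;
6. $(r,A)$;
7. arcs to discs and brakes from their possible parents;
8. $(r,C)$;
9. arcs from gates to their possible parents;
10. $(C,r)$ and all $(H_p,r)$.

Split $r$, the cells, and the gates, with $w(v')=w(v)+M$ and $w(v'')=-M$, where $M=1+\sum_v|w(v)|$. Let $F$ be a spanning tree, specified in Proposition 3.3. This instance is $(LO_4)$.

**Proposition 2.1.**

(i) *Both $(LO_3)$ and $(LO_4)$ are irredundant and have $d+2$ vertices in dimension $d$. The data of $(LO_3)$ are $\{0,\pm1\}$-valued and its vertices are $0/1$ vectors. The data of $(LO_4)$ are integers of absolute value $O(d)$.*

(ii) *For $(LO_3)$ with $d=4m+3$, Dantzig's and Bland's rules, with the leaving variable chosen by minimum index or lexicographically, make at least $2^{(d+1)/4}-2$ iterations at the origin, which is not optimal.*

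(iii) *There is $c>0$ such that, for all large $d$, Dantzig's rule with minimum index ties terminates on some $d$-dimensional instance $(LO_4)$ after at least $(c\,d/\log^2 d)^d$ iterations, all but the last at the origin. On another such instance it cycles with at least this period.*

(iv) *Deciding whether Dantzig's rule with minimum index ties terminates is PSPACE-complete, even for irredundant instances with $d+2$ vertices and integer data of absolute value $O(d)$.*

(v) *An irredundant instance over a $d$-polytope with $d+2$ vertices has at most $(d+1)(d/2+1)^d$ bases. With the lexicographic ratio test, any entering rule visits at most $(d+2)2^{d-1}$ of them.*

## 3 Proof of Proposition 2.1

We begin with the first item. Let $\mathbf 1_v$ be the indicator vector of node $v$. Modulo constants, the cone $\{x_e\ge0 \text{ for all } e\}$ is generated by the $d+1$ vectors $\mathbf 1_u$ for $u\in V^+$ and $-\mathbf 1_v$ for $v\in V^-$. Their only linear dependence equates the sums of the two groups. Each group has at least two members, so all generators are extreme. The hyperplane $x_e=0$ contains all generators except the two given by the ends of $e$, and these $d-1$ vectors are independent. Hence the arcs define distinct facets.

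The last inequality cuts every extreme ray. The feasible region is thus an irredundantly described pyramid with $d+2$ vertices. At the vertex given by node $v$, the vector $x$ is the indicator of the arcs at $v$, divided by the degree of $v$ in $F$.

For $(LO_3)$, the set $F$ is a perfect matching contained in $T_0$, which gives the claims on its data and vertices. For $(LO_4)$, the entries of the last row are at most $d$ in absolute value. By Lemma 3.1 below, the costs are $O(M)$, and $M=O(W)=O(d)$.

At the origin, the nonbasic variables form a spanning tree $T$. We say that an arc is *dropped* when its variable enters the basis, and *added* when its variable leaves. The following description of the dual network simplex method is standard.

**Lemma 3.1.** *Let $e\in T$, let $Y$ be the component of $T-e$ containing the tail of $e$, and let $X$ be the other component.*

(i) *The reduced cost of $e$ is $f=w(X)=-w(Y)$.*

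(ii) *If $e$ is dropped, the arcs tied in the ratio test are the* crossing *arcs, those from $X$ to $Y$. If there are none, the iteration is nondegenerate.*

(iii) *If a crossing arc $a$ is added, it gets reduced cost $-f$. The other arcs on the cycle of $T+a$ gain $f$ if their direction is opposite to that of $a$, and lose $f$ otherwise. No other reduced cost changes.*

*Proof.* Increasing $x_e$ raises the potentials on $Y$, which gives (i) and (ii). By (i), the negated reduced costs are the flow on $T$ with supplies $w$. The exchange sends $f$ units around the cycle in the direction of $a$, which gives (iii). $\square$

Missing arcs are numbered last. So, with minimum index ties, the method can be followed on the original network as long as no link is dropped and some original arc crosses.

The second item concerns $(LO_3)$. We first outline the case $m=2$. Whenever an arc has just been dropped, each $a_i$ and $b_i$ with $i\ge1$ is joined to one *parent* among $a_{i-1},b_{i-1}$. These parents evolve as follows.

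| arcs added so far | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| parent of $a_1$ | $a_0$ | $a_0$ | $a_0$ | $b_0$ | $b_0$ | $b_0$ | $b_0$ |
| parent of $b_1$ | $b_0$ | $b_0$ | $b_0$ | $b_0$ | $a_0$ | $a_0$ | $a_0$ |
| parent of $a_2$ | $a_1$ | $b_1$ | $b_1$ | $b_1$ | $b_1$ | $a_1$ | $a_1$ |
| parent of $b_2$ | $b_1$ | $b_1$ | $a_1$ | $a_1$ | $a_1$ | $a_1$ | $b_1$ |

In general, call level $i$ *active* if $a_i\in X$ and $b_i\in Y$, and *spent* if $a_i\in Y$ and $b_i\in X$.

**Proposition 3.2.** *Consider $(LO_3)$ under any of the rules of Proposition 2.1(ii). Suppose that an arc has just been dropped, that every level is active or spent, and that $i$ is the largest active level. Two exchanges later, level $i$ is spent, the larger levels are active, and the smaller ones are unchanged.*

*Proof.* The reduced cost of a tree arc is $1$ if the path from $a_0''$ to $b_0'$ traverses it backwards, and at most $0$ otherwise. Dantzig's and Bland's rules therefore agree.

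On an active level both nonforest arcs cross, and on a spent level neither does. With the minimum index test, an arc of level $i$ is thus added. It joins a node $z\in\{a_i,b_i\}$ to its other possible parent. The new path uses only links and arcs of levels at most $i$. On level $i$ it uses the new arc forwards and the old arc of $z$ backwards. So that old arc is dropped next, and $z$ changes sides together with its descendants.

Now $a_i$ and $b_i$ are on the same side, and so are all nodes of larger levels. No arc of a larger level crosses. The nonforest arc of the other node of level $i$ still crosses, and this node changes sides in the same way. Every node of level $i$ or larger has then changed sides exactly once, as claimed.

It remains to check that the lexicographic test also selects an arc $a$ of level $i$ in both exchanges. Let $\varepsilon_e$ be the perturbation of $x_e$, with $\varepsilon_e=0$ on $T_0$. Up to a common constant, the value of a crossing arc is the sum of the $\pm\varepsilon_e$ along the path through it, with forward arcs counted positively. A missing arc has a larger value than $a$, since its own perturbation dominates.

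Let $a'$ be a crossing arc of a level $j<i$, which is then active. The paths through $a$ and $a'$ agree on the levels smaller than $j$. On level $j$, the first uses both forest arcs backwards. The second uses $a'$ forwards and one forest arc backwards. If $e$ is the other forest arc, then

$$x_{a'}-x_a=\varepsilon_{a'}+\varepsilon_e+(\text{terms of levels larger than } j).$$

Exactly one of $a'$ and $e$ lies outside $T_0$, so this difference is positive. $\square$

The first iteration drops $e_0$ and leaves all levels active. The levels then count down in binary, with two iterations for each of $2^m-1$ decrements. The vertex given by $b_0'$ has objective value $1$, so the origin is not optimal. This proves the second item.

The third and fourth items concern $(LO_4)$, under Dantzig's rule with minimum index ties.

**Proposition 3.3.** *For a board with $n$ discs and size $N$, the instance $(LO_4)$ has dimension $n+O(N)$, and the method performs the rounds of the board at the origin. If the board never halts, the method cycles. If it halts, the method reaches a tree $T_*$ that is computable in polynomial time from the position at the start of the last round. With $F=T_*$, one more iteration gives an optimal dictionary.*

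*Proof.* Apart from the discs, there are $O(W)=O(N)$ nodes. The reduced cost of a link is at most $-M+\sum_v|w(v)|<0$, so no link is dropped. We therefore work in the original network.

In a configuration, let the *tension* $\tau(v)$ be the reduced cost of the arc joining $v$ to its parent. It is minus the load of $v$ if this arc points towards the root, and the load otherwise. Below, probes sit on discs only while these discs rest on lit pegs, and at most $7\nu(z)$ probes load a peg $z$. Consequently:

- chips, probes, and brakes have tension $1$;
- pegs have tension at most $-1$;
- all other pieces have tension at most $0$.

*Firing a cell.* Suppose that a cell $S$ has the largest tension $f\ge2$ and that its arc is dropped. If $S$ is positive, its subtree is $Y$ and we say that $S$ *pulls*. If $S$ is negative, its subtree is $X$ and $S$ *pushes*.

If the first crossing arc is the other arc of $S$, the firing ends and $S$ changes sign. Otherwise this arc joins a piece $z$ to a new possible parent. The opposite arcs of the resulting cycle are those pointing towards the root in $X$ and those pointing away from the root in $Y$. They include the old arc of $z$. By Lemma 3.1, that old arc is dropped next provided that:

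- **(a)** every other opposite arc has smaller tension than $z$, or equal tension and larger index;
- **(b)** $f+\tau(z)$ exceeds $1$ and the tension of every cell other than $S$.

The effect is that $z$ has moved to its new parent with its subtree. The arc of $S$ is still absent, and the firing continues with $f$ replaced by $f+\tau(z)$, the new tension of $S$.

*One round.* Start from $T_0$, with the discs in an arbitrary position. Assume (a) and (b) for the moment. Reading the crossing arcs in increasing order gives the following steps.

1. $A$ pulls its chips from $B$, then its ballast. For each closed peg $p$, the probes of $p$ move to a disc of $D_p$ on a lit peg. The firing ends with $(r,A)$, before any disc moves.
2. For each closed $p$, the cell $H_p$ now has tension $3$. It pushes its chip to $r$ and its gate to $C$.
3. $B$ pushes its chips to $C$ and its ballast to $r$. The firing ends with $(B,r)$.
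4. $C$ pulls its chips from $A$, its ballast, and all probes. The closed pegs then move to their gates. Next, each disc on a closed peg moves to its first open peg, if there is one. The brakes move to $B$ if $p_*$ is closed. The firing ends with $(r,C)$, before any gate moves.
5. For each open $p$, the cell $H_p$ now has tension $3$ and pushes as in step 2. Also, $A$ pushes its chips to $B$ and its ballast to $r$, ending with $(A,r)$. The order of these firings is immaterial.
6. $B$ pulls its chips from $C$, then its ballast. The firing ends with $(r,B)$.
7. $C$ pushes its chips to $A$, its ballast to $r$, the probes to their cells $H_p$, and the closed pegs to their bases. No peg remains in $X$, so no disc changes peg. The gates return to their cells $H_p$, and the firing ends with $(C,r)$.
8. Each $H_p$ now has tension $3$ and pulls its chip. The firing ends with $(r,H_p)$, before the peg $p$ can move.

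When $p_*$ is open, the loads of the clock cells are as follows.

| after step | $A$ | $B$ | $C$ |
|---|---|---|---|
| start | $-2$ | $2-K$ | $K-2$ |
| 1, 2 | $W+2-K-\alpha$ | $2$ | $K-2$ |
| 3 | $W+2-K-\alpha$ | $K-2$ | $-2$ |
| 4 | $W+2-\beta$ | $K-2$ | $W+2-K+\gamma$ |
| 5 | $K-2-\beta$ | $-2$ | $W+2-K+\gamma$ |
| 6 | $K-2-\beta$ | $2-K$ | $W+2+\gamma$ |
| 7, 8 | $-2$ | $2-K$ | $K-2$ |

Here $\alpha$ is the number of probes moved in step 1, $\beta$ is the weight of the closed lit pegs, and $\gamma$ is the weight of all probes and closed pegs. Thus $0\le\alpha,\beta\le W$ and $|\gamma|\le W$.

Between firings, exactly one clock cell has positive tension. This tension is at least $2$, and it equals $2$ before steps 2, 3, 4, 6, 8, and 1. Each $H_p$ has tension $3$ or $-4$. Dantzig's rule therefore fires the cells in the stated order. After step 8 the tree is $T_0$ again, except that the discs have played one round.

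*Condition (a).* Apart from the cases below, each cell met in $X$ is negative, each cell met in $Y$ is positive, and the old arc of $z$ is the only opposite arc.

| move | other opposite arc | comparison of tensions |
|---|---|---|
| probe onto a disc, step 1 | that of the disc | at most $0$, against $1$ |
| probe off a disc, step 4 | that of the peg | at most $-1$, against $1$ |
| disc, step 4 | that of the new peg | at most $-1$, against $0$ |
| brake, step 4 | that of $B$ | negative, against $1$ |
| gate, step 5 | that of $C$ | negative, against $0$ |
| peg, step 7 | that of its gate | equal, with larger index |

In the third row, the disc has tension $0$ because all probes have already moved to $C$.

*Condition (b).* Chips move first. Each chip raises $f$ by $1$ and the tension of any other cell by at most $1$, so (b) holds for chips. When $H_p$ fires, $f=4$ after its chip has moved, while all other tensions are at most $3$.

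When a clock cell fires, the new value of $f$ is at least $K-2W-2=2W+3$ from the move of its ballast onwards. Indeed, its load then differs from $\pm(K-2)$ or $W+2-K$ only by the weight of some probes, pegs, and brakes. Meanwhile every other cell has tension at most $2W+2$.

*Halting.* If $p_*$ is closed, the brakes add $2$ to the load of $B$, which is then $0$ after step 5. Let $T_*$ be the tree at that moment, links included. No cell has positive tension, so the largest reduced cost is $1$ and the arc of a chip is dropped. Then $Y$ is a single source, and no arc crosses even in the completed network.

With $F=T_*$, the slack variable of the last inequality leaves and gets reduced cost $-1$. Every other reduced cost of a nonbasic variable decreases by $1$, so the dictionary is optimal. $\square$

We next program the board. A *bit* $y$ is a disc with a list $(y^0,y^1)$ of two private pegs, of which only $y^1$ is lit. The bit is *on* when it sits on $y^1$. We say that the discs of $D_{y^0}$ *set* $y$ and those of $D_{y^1}$ *reset* it. If both kinds act in the same round, or neither does, $y$ keeps its value.

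A *program* is a flowchart of assignments to bits, branches, and one halting instruction. Each instruction $s$ has a bit $y_s$ that resets itself. Initially this bit is on only for the first instruction.

- For an assignment followed by $s'\ne s$, the bit $y_s$ sets or resets the assigned bit, and sets $y_{s'}$.
- For the halting instruction, $D_{p_*}=\{y_s\}$.
- A branch goes to $s'$ if some disc of a given set $D$ is on a lit peg, and to $s''$ otherwise. It uses three bits $u_1,u_2,u_3$, initially off, that reset themselves. The bit $y_s$ sets $u_1$ and $u_2$, while $D$ resets $u_2$. The bit $u_1$ sets $u_3$. The bit $u_2$ resets $u_3$ and sets $y_{s''}$. Finally, $u_3$ sets $y_{s'}$.

In a branch, $u_2$ comes on exactly when the test fails, and $u_3$ comes on exactly when it succeeds.

The board may contain further *memory* pegs and discs. Each memory peg $p$ has a bit $y_p$ with $D_p=\{y_p\}$, so the program can close and open it. A dummy instruction after each such assignment lets the discs move. If the lists of each tested set $D$ contain only one lit peg, the size of the board is linear in the number of instructions, bits, and memory pegs.

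A fixed Turing machine with $L$ tape cells is a program with $O(L)$ bits and instructions, with one block of bounded length for each state and head position. The block for position $j$ may also operate the $j$-th memory peg or perform the $j$-th test. Thus a procedure using space $O(L)$, with $O(L)$ memory pegs and tests, yields a board of size $O(L)$.

**Proposition 3.4.** *For all positive integers $b$ and $k$, there is a board of size $O(bk)$, with $b^2k+O(bk)$ discs, that halts after passing through at least $(k+1)^{b^2k}$ distinct positions.*

*Proof.* Let $m=bk$. For $i\le b$, $j\le m$, and $\ell\le k$, take memory pegs $\rho_i$, $\kappa_j$, and $\lambda_{i,\ell}$, of which only the $\kappa_j$ are lit. The memory disc $(i,j)$ has the list

$$(\rho_i,\ \kappa_j,\ \lambda_{i,1},\dots,\lambda_{i,k})$$

and starts on $\rho_i$. There are $O(m)$ memory pegs, and the program can test whether $\kappa_j$ is occupied.

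To *flush* a set $Z$ of pegs, close them one at a time and then reopen them. A disc on $Z$ ends on the first peg of its list outside $Z$; such a peg exists in every use below. The other discs do not move.

The state of row $i$ is a map $\varphi:\{1,\dots,m\}\to\{0,\dots,k\}$. Disc $(i,j)$ sits on $\rho_i$ if $\varphi(j)=0$, and on $\lambda_{i,\varphi(j)}$ otherwise. Order the states lexicographically by $(\varphi^{-1}(k),\dots,\varphi^{-1}(1))$, comparing sets as binary numbers. The following procedure replaces $\varphi$ by its successor in space $O(m)$.

For $\ell=0,1,\dots,k$, flush $\{\rho_i,\lambda_{i,1},\dots,\lambda_{i,\ell}\}$ and test the pegs $\kappa_j$. This reveals $J_\ell=\{j:\varphi(j)\le\ell\}$, and only the last two such sets are stored. Stop at the first $\ell\ge1$ with $J_{\ell-1}\neq\emptyset$. This is the least $\ell\ge 1$ for which $\varphi^{-1}(\ell)=J_\ell\setminus J_{\ell-1}$ is a proper subset of $J_\ell$. Let $J$ be the next subset of $J_\ell$ in binary order, and flush

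$$\{\rho_i,\lambda_{i,1},\dots,\lambda_{i,\ell-1}\}\cup\{\kappa_j:j\in J\}.$$

This puts the discs of $J$ on $\lambda_{i,\ell}$. Then flush all the $\kappa_j$, which returns the remaining discs of $J_\ell$ to $\rho_i$.

If no such $\ell$ exists, then $\varphi\equiv k$. In that case flush all the $\kappa_j$, so that $\varphi\equiv0$, and report a carry.

No other row is disturbed. Use the $b$ rows as the digits of a counter, and halt when the last row carries. All $(k+1)^{bm}$ states occur. $\square$

The resulting instance has dimension at most $b^2k+c_0bk$ for a constant $c_0$. Given a large $d$, take $b=\lceil\log_2 d\rceil$ and $k=\lfloor d/(b^2+c_0b)\rfloor$, and raise the dimension to $d$. Then $k+1\ge d/(2b^2)$ and $b^2k\ge d-O(d/b)$. The number of iterations is therefore at least

$$\left(\frac{d}{2b^2}\right)^{d-O(d/b)}\ \ge\ \left(\frac{d}{2b^2}\right)^{d}2^{-O(d)} .$$

If the counter restarts instead of halting, and $F$ is any spanning tree, the method cycles and each period contains all these states. This proves the third item.

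For the fourth item, membership in PSPACE follows by running the method with a counter for the number of bases. For hardness, fix a deterministic linear-space Turing machine whose language is PSPACE-complete, and write its input into the initial values of the bits. Let the program loop forever on rejection. On acceptance, let it reset all tape bits and go to the halting instruction.

The position at the start of a halting round is then known in advance. So $T_*$, and with it the instance, can be computed in polynomial time. By Proposition 3.3, the method terminates exactly when the machine accepts.

The last item uses the classical structure of polytopes with $d+2$ vertices [9, Section 6.1]. The vertices have a unique affine dependence $\mu$ up to scaling, with $p\ge2$ positive and $q\ge2$ negative coefficients. Identify an affine function with its vector of values at the vertices, which is orthogonal to $\mu$. The facets correspond to the extreme nonnegative vectors of this kind. After positive rescaling, these are

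$$\mathbf 1_i+\mathbf 1_j\quad(\mu_i>0>\mu_j),\qquad\qquad \mathbf 1_k\quad(\mu_k=0).$$

They span a space of dimension $d+1$. A maximal independent subset consists of a spanning tree of the complete bipartite graph $K_{p,q}$ together with all the $\mathbf 1_k$. The nonbasic variables of a basis give $d$ independent vectors, so they arise from such a subset by deleting one element. By the inequality of arithmetic and geometric means, the number of bases is at most

$$(d+1)\,p^{q-1}q^{p-1}\le(d+1)\left(\frac{p+q}{2}\right)^{p+q-2}\le(d+1)\left(\frac d2+1\right)^d .$$

With the lexicographic test, the method visits distinct vertices of a simple perturbation of the polytope. The perturbed vertices arising from one original vertex triangulate its normal cone. By the description above, this is the cone over a product of simplices $\Delta_s\times\Delta_t$ with $s+t\le d-1$, or over an iterated pyramid on such a product. Every triangulation of $\Delta_s\times\Delta_t$ has exactly $\binom{s+t}{s}$ maximal simplices [6, Section 6.2]. Each of the $d+2$ vertices therefore contributes at most $2^{d-1}$ bases, which completes the proof of Proposition 2.1. $\square$
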